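# Sharp worst-case large deviation probabilities for suprema of sums of independent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the missing factor, including its constant, in Talagrand's concentration inequality for suprema of sums of independent centered random variables bounded from above by 1. Fix bounds on the variances of the sums and on the mean of the supremum. The largest possible probability of exceeding the mean by $x$ is then asymptotically equal to the probability that a Poisson variable with an explicit mean $v$ reaches $v+x$. This holds uniformly as $x/\sqrt{v+x}\to\infty$, provided that $v+x$ is an integer or $x=o(v)$. The underlying upper bound, of Cramér and Bahadur–Ranga Rao type, needs neither proviso. It uses only second moments and also applies to self-bounding functions.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables (r.v.s) and let $\mathcal T$ be a countable set. For $\tau\in\mathcal T$, let $\xi_{i,\tau}$ be a real function of $X_i$ with $\mathbf E\xi_{i,\tau}=0$ and $\xi_{i,\tau}\le1$. Put
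$$Z=\sup_{\tau\in\mathcal T}\sum_{i=1}^n\xi_{i,\tau}.$$
For $\sigma>0$ and $m\ge0$, let $\mathcal Z(\sigma,m)$ be the class of all such $Z$, with $n$ arbitrary, for which $\sup_\tau\sum_i\mathbf E\xi_{i,\tau}^2\le\sigma^2$ and $\mathbf EZ\le m$. We study the best possible tail bound
$$P^*(x;\sigma,m)=\sup_{Z\in\mathcal Z(\sigma,m)}\mathbf P(Z-\mathbf EZ\ge x),\qquad x>0 .$$

For a single sum $S_n=\sum_i\xi_i$, Bennett [2] proved that $\mathbf P(S_n\ge x)\le B(x,\sigma^2)$, where
$$B(x,v)=e^{x}\Big(\frac v{v+x}\Big)^{v+x}.$$
Hoeffding [12] gave a refinement depending on $n$. Such bounds lack a factor that the central limit theorem suggests, namely
$$\Theta(y)=\big(1-\Phi(y)\big)e^{y^2/2},\qquad \frac1{\sqrt{2\pi}(1+y)}\le\Theta(y)\le\frac1{\sqrt{2\pi}\,y}\quad(y>0),\tag{1}$$
where $\Phi$ is the standard normal distribution function. Talagrand [19] restored this factor for summands bounded on both sides. Fan, Grama and Liu [10] turned his inequality into an expansion: if $\xi_i\le1$, $\mathbf E|\xi_i|^3\le b\,\mathbf E\xi_i^2$ and $\sigma^2=\mathbf ES_n^2$, then
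$$\mathbf P(S_n>x)=\Big(\Theta(x/\sigma)+O(b/\sigma)\Big)\inf_{\lambda\ge0}\mathbf Ee^{\lambda(S_n-x)},\qquad 0\le x\le0.1\,\sigma^2/b. \tag{2}$$
With second moments only, Bentkus [3] bounded the tail by $e^2/2$ times an interpolated binomial tail; see also Pinelis [17].

For suprema, a bound of Bennett's form is again due to Talagrand [20]. Its constants were improved by Ledoux [14], Massart [16] and Rio [18]. Bousquet [6] reached $B(x,\sigma^2+2m)$ for identically distributed summands. Klein and Rio [13] treated non-identically distributed summands in $[-1,1]$, with a weaker exponent for large $x$. These are purely exponential bounds. Marchina [15] applied the martingale comparison inequalities of Bentkus and Pinelis to suprema. A bound valid for general martingales, however, must lose a factor of at least 2 against the normal tail, by the reflection principle.

The aim of this paper is to find the exact asymptotics of $P^*$. Let
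$$v=\tfrac14\big(\sigma+\sqrt{\sigma^2+4m}\,\big)^2 . \tag{3}$$
Then $v=m+\sigma\sqrt v$, so $v\le\sigma^2+2m$. Put $y=x/\sqrt{v+x}$, and let $\Pi_v$ be a Poisson r.v. with mean $v$. Theorem 2.3 states that, for all $x>0$,
$$\mathbf P(\Pi_v\ge v+x)\le P^*(x;\sigma,m)\le\big(1+Cy^{-c}\big)\,\Theta(y)\,B(x,v), \tag{4}$$
where $C,c>0$ are absolute constants. The ratio of the two outer terms tends to 1 as $y\to\infty$, provided that $v+x$ is an integer or $x/v\to0$. So the Poisson tail is asymptotically the worst case, with no constant factor and no shift of the argument, whatever the relative sizes of $\sigma$ and $m$.

Two special cases connect (4) with the theorems of Cramér [9] and of Bahadur and Ranga Rao [1]. If $x/\sqrt v\to\infty$ and $x=o(v^{2/3})$, then
$$P^*(x;\sigma,m)\sim1-\Phi(x/\sqrt v).$$
If $r>0$ is fixed and $v\to\infty$ with $(1+r)v$ an integer, then
$$P^*(rv;\sigma,m)\sim\frac{\sqrt{1+r}}{r\sqrt{2\pi v}}\;e^{-v[(1+r)\log(1+r)-r]}.$$

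Like [19] and [10], we work under a conjugate distribution. Those papers then apply the Berry–Esseen theorem. That step is unavailable here, because $Z$ is not a sum and the $X_i$ become dependent under the conjugate distribution. We dominate $Z$ by an average of compensated martingales and derive two estimates. The first bounds a smoothed conjugate density of $Z$ with the sharp constant. The second says that moving a window one unit to the left can hardly decrease its conjugate mass. It is a one-sided version of Chen's identity [8] for the Poisson law.

Two further ingredients have known sources. Bobkov, Götze and Houdré [4] used a covariance representation to gain a factor $1/x$ for Gaussian Lipschitz functions. Averaging over the orders of the coordinates appears in Chatterjee [7].

Section 2 states the results and Section 3 contains auxiliary lemmas. The theorems are proved in Sections 4–6.

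We write $a\wedge b=\min\{a,b\}$, $a^+=\max\{a,0\}$ and $\varphi(u)=e^u-1-u$. For a function $f$, we put $\Delta f(z)=f(z+1)-f(z)$ and $f[a,b]=(f(b)-f(a))/(b-a)$, with $f[a,a]=f'(a)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Main Results

Let $Z$ now be any square integrable function of the independent r.v.s $X_1,\dots,X_n$. Denote by $\mathbf E_i$ integration with respect to $X_i$ alone, and set
$$Z_i=\mathbf E_iZ,\qquad D_i=Z-Z_i,\qquad V_i=\mathbf E_iD_i^2 .$$
Our upper bounds hold under the following condition.

**(A)** There are constants $v>0$ and $\beta\in[0,2]$ such that, almost surely,
$$D_i\le1\ \text{ for all } i,\qquad\text{and}\qquad\sum_{i=1}^n(V_i+\beta D_i)\le v+\beta(Z-\mathbf EZ).$$

The case $\beta=0$ covers functions with $D_i\le 1$ and $\sum_iV_i\le v$, and in particular sums. Suprema and self-bounding functions correspond to $\beta\in[1,2]$. Throughout, $y=x/\sqrt{v+x}$.

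**Theorem 2.1.** *There are absolute constants $C>0$ and $c\in(0,1]$ such that, under condition (A), for all $x>0$,*
$$\mathbf P(Z-\mathbf EZ\ge x)\le\big(1+Cy^{-c}\big)\,\Theta(y)\,B(x,v).$$

We have not computed $C$ and $c$, and the proof gives a small $c$. The next bound is explicit. Its prefactor has the same order, with $9$ in place of $1/\sqrt{2\pi}$.

**Theorem 2.2.** *Under condition (A), for all $x>0$,*
$$\mathbf P(Z-\mathbf EZ\ge x)\le\Big(1\wedge\frac{9\sqrt{v+x}}{x}\Big)B(x,v).$$

For suprema, Theorem 2.1 is matched by a lower bound.

**Theorem 2.3.** *Let $\sigma>0$ and $m\ge0$, and define $v$ by (3). Every $Z\in\mathcal Z(\sigma,m)$ satisfies condition (A) with this $v$, and (4) holds for all $x>0$. If $v+x$ is an integer and $y\ge2$, then*
$$P^*(x;\sigma,m)=\big(1+O(y^{-c})\big)\,\Theta(y)B(x,v)=\big(1+O(y^{-c})\big)\,\mathbf P(\Pi_v\ge v+x), \tag{5}$$
*with absolute implied constants. If $y\to\infty$ and $x/v\to0$, then (5) holds with $o(1)$ in place of $O(y^{-c})$, whether or not $v+x$ is an integer.*

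The lower bound uses empirical processes of i.i.d. samples, indexed by finite classes of bounded functions. Hence (5) is also the answer for that smaller family.

Unlike (2), the expansion (5) concerns the worst case over a class. A given supremum may have a much smaller tail. We do not determine the exact asymptotics of $P^*$ at non-integer $v+x$ when $x/v$ stays away from 0.

A function $Z$ is called *self-bounding* if there are r.v.s $Z^{(i)}$, not depending on $X_i$, with $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$. Examples are the length of the longest increasing subsequence and the empirical VC dimension. Boucheron, Lugosi and Massart [5] proved that $\mathbf P(Z-\mathbf EZ\ge x)\le B(x,\mathbf EZ)$. This is the Chernoff bound for a Poisson tail, and asymptotically it can be replaced by the tail itself.

**Corollary 2.1.** *Let $Z$ be self-bounding with $v=\mathbf EZ>0$. For every integer $k>v$ with $y=(k-v)/\sqrt k\ge2$,*
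$$\mathbf P(Z\ge k)\le\big(1+Cy^{-c}\big)\,\mathbf P(\Pi_v\ge k).$$

Binomial r.v.s are self-bounding, so the leading constant 1 is optimal.

## 3 Auxiliary Results

In Sections 3–5 we assume condition (A) and $\mathbf EZ=0$. Applying $Z\le\mathbf E_iZ+1$ for each $i$ in turn gives $Z\le n$. All test functions below are $C^1$, and they and their derivatives are bounded on each half-line $(-\infty,t]$. So all expectations exist.

We often use Jensen's inequality in the following form. If $g$ is convex and $Y\ge0$ does not depend on $X_i$, then
$$\mathbf E[Yg(Z_i)]\le\mathbf E[Yg(Z)]. \tag{6}$$
We also use that $\varphi(u)/u^2$ is increasing on $\mathbf R$, and the identity
$$\varphi(\mu+u)=\varphi(\mu)+(e^\mu-1)u+e^\mu\varphi(u). \tag{7}$$

The first lemma dominates $Z$ by an average of compensated martingales.

**Lemma 3.1.** *Let $\rho>0$. There are square integrable r.v.s $\eta_i=\eta_i^\theta\le1$, depending on a parameter $\theta$, and a probability average $\mathbf A$ over $\theta$, with the following properties.*

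*(i) For each $\theta$ there is an order of the indices such that $\eta_i$ depends only on $X_i$ and the variables preceding it, and $\mathbf E_i\eta_i=0$.*

*(ii) With $W_i=\mathbf E_i\eta_i^2$, $U=\mathbf A\sum_i\eta_i$ and $\Gamma=\mathbf A\sum_iW_i$, we have*
$$Z\le U-\rho(\Gamma-v). \tag{8}$$

***Proof.*** For $t\in[0,1]$ let $T_t=\prod_j(tI+(1-t)\mathbf E_j)$, and let $T_t^{(i)}$ be the same product without the factor $j=i$. These are commuting Markov operators, and $T_sT_t=T_{st}$. The function $u_t=T_tZ$ is a polynomial in $t$ with
$$u_0=0,\qquad u_1=Z,\qquad tu_t'=T_t\sum_iD_i.$$
Applying $T_t$ to condition (A) gives
$$\sum_iT_tV_i\le v+\beta(u_t-tu_t'). \tag{9}$$

Let $\theta=(s,\pi)$, where $s\in(0,1]$ and $\pi$ is an order of the indices. Let $P_i^\pi$ be the product of the $\mathbf E_j$ over all $j$ that come after $i$. Set
$$\eta_i=P_i^\pi T_s^{(i)}D_i=P_i^\pi(I-\mathbf E_i)\,u_s/s .$$
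Then $\eta_i\le1$, property (i) holds, and $\sum_i\eta_i=u_s/s$ by telescoping. Jensen's inequality gives $W_i\le P_i^\pi T_s^{(i)}V_i$.

Choose $\pi$ uniformly. Generating it by independent uniform times shows that the average of $P_i^\pi$ is $\int_0^1T_t^{(i)}dt$. Since $V_i$ does not depend on $X_i$, the average of $W_i$ over $\pi$ is at most $s^{-1}\int_0^sT_tV_i\,dt$.

The function $w(t)=(1+\beta\rho)/(1+\beta\rho t)^2$ is a nonincreasing probability density on $[0,1]$. Choose $s$, independently of $\pi$, with law $\nu(ds)=-sw'(s)ds+w(1)\delta_1(ds)$. This is a probability measure, and $\int s^{-1}\mathbf 1_{\{t\le s\}}\nu(ds)=w(t)$. By (9),
$$U=\int_0^1w(t)u_t'\,dt,\qquad\Gamma-v\le\beta\int_0^1w(t)(u_t-tu_t')\,dt .$$
Therefore
$$U-\rho(\Gamma-v)\ge(1+\beta\rho)\int_0^1\frac{d}{dt}\Big(\frac{u_t}{1+\beta\rho t}\Big)dt=Z.\qquad\square$$

For $\mu\ge0$, put $x_\mu=v(e^\mu-1)$ and define the *conjugate measure* by
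$$\mathbf Q_\mu[Y]=\mathbf E\big[Ye^{\mu Z-v\varphi(\mu)}\big].$$

**Lemma 3.2.** *For every $\rho>0$ and $\mu\ge0$, the r.v.s of Lemma 3.1 satisfy*
$$\mathbf Ee^{\mu U-\varphi(\mu)\Gamma}\le\mathbf E\exp\Big\{\mu U-\mathbf A\sum_i\log\mathbf E_ie^{\mu\eta_i}\Big\}\le1. \tag{10}$$
*Moreover $\mathbf Q_\mu[1]\le1$. If $\mu^2ve^\mu\ge1$, then*
$$\mathbf Q_\mu[(x_\mu-Z)^+]\le\sqrt{ve^{\mu-1}}. \tag{11}$$

***Proof.*** Since $\eta_i\le1$,
$$\mathbf E_ie^{\mu\eta_i}=1+\mathbf E_i\varphi(\mu\eta_i)\le1+\varphi(\mu)W_i . \tag{12}$$
This gives the first inequality in (10), as in Freedman [11]. For fixed $\theta$, the product $\prod_i e^{\mu\eta_i}/\mathbf E_ie^{\mu\eta_i}$ has mean 1 by property (i). Jensen's inequality for $\mathbf A$ gives the second inequality.

For $\mu>0$, taking $\rho=\varphi(\mu)/\mu$ in (8) now yields $\mathbf Q_\mu[1]\le1$.

Finally, let $\delta=(ve^\mu)^{-1/2}\le\mu$. By (7) and $\mathbf Q_{\mu-\delta}[1]\le1$,
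$$\mathbf Q_\mu[e^{\delta(x_\mu-Z)}]\le e^{ve^\mu\varphi(-\delta)}\le e^{1/2}.$$
The inequality $t^+\le e^{\delta t-1}/\delta$ gives (11). $\square$

**Lemma 3.3.** *If $g\ge0$ is convex, then*
$$\sum_i\mathbf E\Big[D_i^2\big(g(Z_i)+\beta g[Z_i,Z]\big)\Big]\le\mathbf E[g(Z)(v+\beta Z)]. \tag{13}$$
*Let $\mu>0$, $r_\mu=e^\mu-1$ and $\gamma_\mu=r_\mu/(1+\beta r_\mu)$. Suppose in addition that $f>0$ is convex and*
$$f[a,a+d]^2\le r_\mu\gamma_\mu\, f(a)\big(g(a)+\beta g[a,a+d]\big)\qquad\text{for all }a\in\mathbf R,\ d\le1. \tag{14}$$
*Then*
$$x_\mu\,\mathbf E[f(Z)-g(Z)]\le\mathbf E\big[\big(2f(Z)-\beta\gamma_\mu g(Z)\big)(x_\mu-Z)\big]. \tag{15}$$

***Proof.*** Multiply the second inequality in (A) by $g(Z)$ and integrate. By (6), $\mathbf E[V_ig(Z)]\ge\mathbf E[D_i^2g(Z_i)]$. Since $\mathbf E_iD_i=0$, we have $\mathbf E[D_ig(Z)]=\mathbf E[D_i^2g[Z_i,Z]]$. This proves (13).

Next multiply (8), with $\rho=r_\mu/2$, by $2f(Z)$. Using $\mathbf E_i\eta_i=0$ and (6), and then (14) and (13), we get
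$$\begin{aligned}2\mathbf E[Zf(Z)]-x_\mu\mathbf Ef(Z)&\le\mathbf A\sum_i\mathbf E\big[2\eta_i(f(Z)-f(Z_i))-r_\mu\eta_i^2f(Z_i)\big]\\&\le\sum_i\mathbf E\frac{(f(Z)-f(Z_i))^2}{r_\mu f(Z_i)}\le\gamma_\mu\mathbf E[g(Z)(v+\beta Z)].\end{aligned}$$
Inequality (15) follows from the identity
$$\gamma_\mu(v+\beta Z)=x_\mu+\beta\gamma_\mu(Z-x_\mu). \tag{16}$$
$\square$

Note that $0\le\beta\gamma_\mu\le1$. From now on fix $x>0$ and put
$$k=v+x,\qquad r=x/v,\qquad\lambda=\log(1+r),\qquad\ell=1-e^{-\lambda}=x/k .$$
Then
$$x_\lambda=x,\quad ve^\lambda=k,\quad e^{v\varphi(\lambda)-\lambda x}=B(x,v),\quad y=\ell\sqrt k,\quad y^2=x\ell,\quad\ell\le\lambda\wedge1 .$$
The last lemma of this section bounds a smoothed conjugate density of $Z$ with the sharp constant.

**Lemma 3.4.** *Let $0<\varepsilon\le1/20$, $y\ge\varepsilon^{-2}$, $\alpha=\varepsilon\ell$ and $z_0\in\mathbf R$. Let $q(z)=1/(1+e^{-\alpha(z-z_0)})$. Then*
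$$\mathbf Q_\lambda[q'(Z)]\le\frac{1+C\sqrt\varepsilon}{\sqrt{2\pi k}}.$$

***Proof.*** Let $\delta=(\varepsilon k)^{-1/2}$, so that $\delta\le\alpha$. For $|\mu-\lambda|\le\delta$ put $\ell_\mu=1-e^{-\mu}$. Then $\mu\ge\ell_\mu\ge\ell/2\ge10\alpha$ and $\mu^2ve^\mu\ge1$. Define
$$p=2-\beta\gamma_\mu\in[1,2],\qquad\kappa=(1-6\varepsilon)p\alpha/\ell_\mu\le4\varepsilon,$$
$$f(z)=e^{\mu z}(1-q(z)),\qquad g=f\,(1-\kappa q).$$
We have $q'=\alpha q(1-q)$. For $j=1,2$, the logarithm of $e^{\mu z}(1-q)^j$ has first derivative at least $\mu-2\alpha$ and second derivative at least $-\alpha^2/2$. So these two functions are increasing and convex. The same follows for $f$ and for $g=(1-\kappa)f+\kappa f(1-q)$.

We check (14). Fix $a$ and $d\le1$, and put $t=f[a,a+d]/f(a)\ge0$. We have
$$\frac{f(a+1)}{f(a)}=\frac{e^\mu}{1+q(a)(e^\alpha-1)}\le e^\mu\big(1-q(a)(1-e^{-\alpha})\big).$$
By convexity of $f$, it follows that $t\le r_\mu(1-s)$, where $s=q(a)(1-e^{-\alpha})/\ell_\mu\le2\varepsilon$.

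The function $G(t)=t^2/(1+\beta t)$ satisfies $tG'(t)/G(t)\ge p$ on $(0,r_\mu]$. Hence
$$G(t)\le G(r_\mu)(1-s)^p\le r_\mu\gamma_\mu\big(1-ps(1-s)\big).$$
On the other side, $q(a+d)\le e^\alpha q(a)$ and $q[a,a+d]\le\alpha e^\alpha q(a)$, while
$$g[a,a+d]=f(a)\big\{t(1-\kappa q(a+d))-\kappa q[a,a+d]\big\}.$$
Thus
$$g(a)+\beta g[a,a+d]\ge f(a)(1+\beta t)\big(1-\kappa e^\alpha(1+2\alpha)q(a)\big).$$
So (14) holds once $\kappa e^\alpha(1+2\alpha)q(a)\le ps(1-s)$. This is true because
$$\frac{(1-e^{-\alpha})(1-2\varepsilon)}{\alpha e^{\alpha}(1+2\alpha)}\ge(1-\alpha/2)(1-2\varepsilon)(1-\alpha)(1-2\alpha)\ge1-6\varepsilon .$$

Now (15) gives
$$\kappa x_\mu\mathbf E[f(Z)q(Z)]\le p\,\mathbf E[f(Z)(x_\mu-Z)]+\kappa\,\mathbf E[e^{\mu Z}(x_\mu-Z)^+].$$
Divide by $pe^{v\varphi(\mu)}$, and use (11) and $x_\mu/\ell_\mu=ve^\mu\ge ke^{-\delta}$:
$$(1-6\varepsilon)ke^{-\delta}\,\mathbf Q_\mu[q'(Z)]\le\mathbf Q_\mu[(1-q(Z))(x_\mu-Z)]+C\varepsilon\sqrt k .$$

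We integrate over $\mu\in[\lambda-\delta,\lambda+\delta]$. The first term on the right equals $-\frac d{d\mu}\mathbf Q_\mu[1-q(Z)]$, so its integral is at most 1. The second contributes at most $C\sqrt\varepsilon$. On the left, (7) gives
$$\int_{\lambda-\delta}^{\lambda+\delta}\mathbf Q_\mu[q'(Z)]\,d\mu=\mathbf Q_\lambda\Big[q'(Z)\int_{-\delta}^\delta e^{u(Z-x)-k\varphi(u)}du\Big].$$
Use $\varphi(u)\le e^\delta u^2/2$ and pair $u$ with $-u$. The inner integral is then at least
$$\int_{-\delta}^\delta e^{-ke^\delta u^2/2}du\ge e^{-\delta/2}(1-\varepsilon)\sqrt{2\pi/k},$$
by Chebyshev's inequality for the normal law. Since $\delta\le\varepsilon$, the lemma follows. $\square$

## 4 Proof of Theorem 2.1

Let $0<\varepsilon\le1/20$ and $y\ge\varepsilon^{-2}$. In this section $K$ denotes positive quantities bounded by $C\varepsilon^{-C}$, which may change from line to line. Take $\alpha$ and $q$ as in Lemma 3.4, with
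$$L=\alpha^{-1}\log(1/\varepsilon),\qquad z_0=x-L .$$
We measure errors with the weight
$$\psi(z)=e^{\lambda z-v\varphi(\lambda)}q(z)(1-q(z)).$$
We have $|(\log\psi)'-\lambda|\le\alpha$ and $(\log\psi)''\ge-\alpha^2/2$. So $\psi$ is increasing and convex, and
$$\psi'\ge\lambda\psi/2,\qquad\Delta\psi\le(e^{\lambda+\alpha}-1)\psi\le2r\psi. \tag{17}$$
Also,
$$\tfrac14e^{-\alpha|z-z_0|}\le q(z)(1-q(z))\le e^{-\alpha|z-z_0|}. \tag{18}$$
Lemma 3.4, (18) and $\mathbf Q_\lambda[1]\le1$ give
$$\mathbf E\psi(Z)\le K/y,\qquad\mathbf E[\psi(Z)|Z-x|]\le L+1/\alpha\le Kx/y^2. \tag{19}$$
Applying (13) with $g=\psi$, we obtain
$$\sum_i\mathbf E[V_i\psi(Z_i)]\le\frac{Kk}y,\qquad\sum_i\mathbf E\frac{(\psi(Z)-\psi(Z_i))^2}{r\psi(Z_i)}\le\frac{Kx}y. \tag{20}$$
The first bound is immediate from (19). For the second, $t=\psi[Z_i,Z]/\psi(Z_i)$ lies in $[0,2r]$ by (17), so $t^2\le4r\gamma_\lambda(1+\beta t)$. Now use (13), (16) and (19).

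In the rest of the section, $\eta_i,W_i,U,\Gamma$ are those of Lemma 3.1 with $\rho=\varphi(\lambda)/\lambda$. Put
$$J_i=\varphi(\lambda)W_i-\log\mathbf E_ie^{\lambda\eta_i},\qquad\chi(u)=\varphi(\lambda)u^2-\varphi(\lambda u).$$
Thus $J_i$ is the loss in Bennett's bound for $\eta_i$, and $\chi(u)\ge0$ for $u\le1$. By (12), with $w_i=\lambda^2W_i/2$,
$$J_i\ge\mathbf E_i\chi(\eta_i),\qquad J_i\ge w_i-\log(1+w_i)\ge\tfrac14(w_i\wedge w_i^2). \tag{21}$$
The next lemma shows that, where $\psi$ carries its weight, these losses are small and $(U,\Gamma)$ is close to $(x,v)$.

**Lemma 4.1.** *We have*
$$\mathbf A\sum_i\mathbf E[J_i\psi(Z_i)]\le1,\qquad\mathbf E\big[\psi(Z)\big(|U-x|+r|\Gamma-v|\big)\big]\le Kxy^{-3/2}.$$

***Proof.*** Let $J=\mathbf A\sum_iJ_i$ and $R=\lambda(U-Z)-\varphi(\lambda)(\Gamma-v)$. By (8), $R\ge0$. By (10), $\mathbf Q_\lambda[e^{R+J}]\le1$. The first claim follows, because by (6) its left side is at most $\mathbf Q_\lambda[J]$.

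Let $\delta=\ell/\sqrt y$ and
$$Y_\pm=\pm\delta(U-r\Gamma)-e^\lambda\varphi(\pm\delta)\Gamma.$$
By (7), $R\ge0$ and (10) with $\mu=\lambda\pm\delta$, we have $\mathbf Q_\lambda[e^{Y_\pm}]\le1$. So $Y=\max\{R,Y_+,Y_-\}$ satisfies $\mathbf Q_\lambda[Y]\le3$. Since $\varphi(\pm\delta)\le\delta^2$ and $e^\lambda\ell=r$,
$$|U-r\Gamma|\le Y/\delta+r\Gamma/\sqrt y .$$
The definition of $R$ can be rewritten as
$$(\lambda r-\varphi(\lambda))(\Gamma-v)=\lambda(r\Gamma-U)+R+\lambda(Z-x),$$
and $\lambda r-\varphi(\lambda)\ge\lambda r/2$. Use $\delta\le\lambda$, $r\Gamma\le x+r|\Gamma-v|$ and $y\ge400$. The last two displays then give
$$|U-x|+r|\Gamma-v|\le C\big(Y/\delta+x/\sqrt y+|Z-x|\big).$$
Multiply by $\psi(Z)$ and integrate. The second claim follows from $1/\delta=xy^{-3/2}$ and (19). $\square$

We now choose a window $h$. Fix a nondecreasing $C^2$ function $F$ with $F=0$ on $(-\infty,-1]$ and $F=1$ on $[0,\infty)$. Put $\Lambda=10\log(1/\varepsilon)$ and
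$$h(z)=\begin{cases}e^{-\lambda z}F(\lambda z/\varepsilon),&\lambda\le\Lambda,\\ 1/\cosh(\lambda z/5),&\lambda>\Lambda.\end{cases}$$
In both cases, for all $z$,
$$h(z)\ge e^{-\lambda z}\mathbf 1_{\{z\ge0\}},\qquad\sum_{j\in\mathbf Z}e^{\alpha|z+j|}h(z+j)\le\frac{1+C\varepsilon}\ell. \tag{22}$$
Indeed, for $\lambda\le\Lambda$ the sum is at most $e^{2\varepsilon}/(1-e^{-(\lambda-\alpha)})\le e^{2\varepsilon}/(\ell-\alpha)$. For $\lambda>\Lambda$, the term nearest the origin is at most $e^{\alpha/2}$, and the others add up to at most $Ce^{-\lambda/10}\le C\varepsilon$.

**Lemma 4.2.** *Let $H_j=\mathbf Q_\lambda[h(Z-x+j)]$. For every integer $j\in[0,2L]$,*
$$H_j\le H_{j+1}+K\ell y^{-4/3}.$$

***Proof.*** Let $f(z)=e^{\lambda z-v\varphi(\lambda)}h(z-x+j)$. Since $ve^\lambda=k$ and $k\ell=x$, the claim is equivalent to
$$x\,\mathbf Ef(Z)\le v\,\mathbf E\Delta f(Z)+Kxy^{-4/3}.$$
For $i=0,1,2$ we have $|h^{(i)}(z)|\le K\lambda^ie^{-\alpha|z|}$. Also $|x-j-z_0|\le L$. Hence (18) gives
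$$0\le f\le K\psi,\qquad|f'|\le K\lambda\psi,\qquad|f''|\le K\lambda^2\psi. \tag{23}$$
If $\lambda\le\Lambda$, then $f'\ge0$ because $F$ is nondecreasing. If $\lambda>\Lambda$, we use that the first three derivatives of $1/\cosh$ are bounded in modulus by $1$, $1$ and $5$ times the function. This gives $f'\ge0$ and $f'''\ge0$, so $\Delta f$ is convex in this case.

Put
$$S=\mathbf E[Uf(Z)]=\mathbf A\sum_i\mathbf E\big[\eta_i(f(Z)-f(Z_i))\big].$$
By Lemma 4.1, $x\mathbf Ef(Z)\le S+Kxy^{-3/2}$. It remains to show that
$$S\le v\,\mathbf E\Delta f(Z)+Kxy^{-4/3}. \tag{24}$$

*Case 1: $\lambda\ge y^{-1/3}$.* Write $\eta_i=\zeta_i+(\eta_i^+)^2$, and split $S=S_1+S_2$ accordingly. For $u\le1$,
$$\chi(u)\ge\big(\varphi(\lambda)-\lambda^2/2\big)\big(u-(u^+)^2\big)^2\ge C^{-1}r\ell^2\big(u-(u^+)^2\big)^2 .$$
For $u\le0$, the first inequality follows from $\varphi(\lambda u)\le\lambda^2u^2/2$. For $0\le u\le1$, it follows from $\chi(u)=\sum_{i\ge3}\lambda^i(u^2-u^i)/i!$.

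By (17) and (23), $|f(Z)-f(Z_i)|\le K|\psi(Z)-\psi(Z_i)|$. The Cauchy–Schwarz inequality, (20), (21) and Lemma 4.1 give
$$|S_1|\le K\Big(\mathbf A\sum_i\mathbf E[r\zeta_i^2\psi(Z_i)]\Big)^{1/2}\Big(\frac xy\Big)^{1/2}\le\frac K\ell\Big(\frac xy\Big)^{1/2}=\frac{Kx}{y\sqrt{\ell y}} .$$
This is at most $Kxy^{-4/3}$, because $\ell\ge y^{-1/3}/2$.

Since $D_i\le1$ and $f$ is nondecreasing,
$$S_2\le\mathbf A\sum_i\mathbf E[W_i\Delta f(Z_i)].$$
We now replace $\Delta f(Z_i)$ by $\Delta f(Z)$. If $\lambda>\Lambda$, this costs nothing, by (6). If $\lambda\le\Lambda$, then $r\le K$ and so $\psi(Z_i+2)\le K\psi(Z_i)$. By (23),
$$\Delta f(Z_i)-\mathbf E_i\Delta f(Z)\le K\lambda^2\psi(Z_i)\,\mathbf E_i|D_i| .$$
Here $\mathbf E_i|D_i|=2\mathbf E_iD_i^+\le2\wedge\sqrt{V_i}$. Considering $w_i\le1$ and $w_i>1$ separately, (21) gives
$$w_i\big(2\wedge\sqrt{V_i}\big)\le\vartheta V_i+8J_i/\vartheta,\qquad0<\vartheta\le1.$$
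Take $\vartheta=\sqrt{y/k}$. By (20) and Lemma 4.1, the replacement costs at most $K\sqrt{k/y}=Kxy^{-3/2}$. Thus
$$S_2\le\mathbf E[\Gamma\Delta f(Z)]+Kxy^{-3/2}\le v\,\mathbf E\Delta f(Z)+Kxy^{-3/2}.$$
The last step uses $0\le\Delta f\le Kr\psi$ and Lemma 4.1. This proves (24) in Case 1.

*Case 2: $\lambda<\vartheta:=y^{-1/3}$.* Now $\lambda k\le2x$ and $\psi(a+1)\le C\psi(a)$. By (23), for $u,d\le1$,
$$u\big(f(a+d)-f(a)\big)\le\tfrac12f'(a)(u^2+d^2)+K\lambda\psi(a)\,|ud|\,(1\wedge\lambda|d|).$$
We claim that
$$|ud|\,(1\wedge\lambda|d|)\le\vartheta d^2+8\chi(u)/(\vartheta\lambda)^2 .$$
This is clear if $\lambda|u|\le\vartheta$. Otherwise $\lambda u<-\vartheta$, so
$$\chi(u)\ge\lambda^2u^2\big(\tfrac12-\varphi(-\vartheta)/\vartheta^2\big)\ge\vartheta\lambda^2u^2/8,$$
and the claim follows from $|ud|\le\vartheta d^2+u^2/\vartheta$.

Apply these inequalities with $a=Z_i$, $d=D_i$ and $u=\eta_i$. By (20), (21), Lemma 4.1 and $1/\lambda\le x/y^2$,
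$$S\le\tfrac12\mathbf A\sum_i\mathbf E[f'(Z_i)(W_i+V_i)]+\frac{Kx}y\Big(\vartheta+\frac1{\vartheta^2y}\Big).$$
The last term is at most $Kxy^{-4/3}$. Next,
$$|f'(Z)-f'(Z_i)|\le K\lambda^2\psi(Z_i)|D_i|. \tag{25}$$
We have $\mathbf E_i|D_i|\le2$, and $\mathbf E[\psi(Z)\Gamma]\le Kv/y$ by Lemma 4.1. So replacing $f'(Z_i)$ by $f'(Z)$ costs at most $K\lambda^2k/y\le Kxy^{-4/3}$. This leaves two terms. By Lemma 4.1,
$$\mathbf E[f'(Z)\Gamma]\le v\,\mathbf Ef'(Z)+Kxy^{-3/2}.$$
By condition (A), $f'\ge0$, (25), (19) and (20),
$$\begin{aligned}\sum_i\mathbf E[f'(Z)V_i]&\le\mathbf E[f'(Z)(v+\beta Z)]-\beta\sum_i\mathbf E[D_i(f'(Z)-f'(Z_i))]\\&\le v\,\mathbf Ef'(Z)+K\lambda x/y .\end{aligned}$$
Finally $f'\le\Delta f+K\lambda^2\psi$, so $v\mathbf Ef'(Z)\le v\mathbf E\Delta f(Z)+K\lambda x/y$. This proves (24) in Case 2. $\square$

***Proof of Theorem 2.1.*** By (22), Lemma 4.2 and $L\ell\le K$, for every integer $j\in[0,2L]$,
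$$\mathbf P(Z\ge x)/B(x,v)\le H_0\le H_j+Ky^{-4/3}.$$
We average over these $j$ with the weights $\omega_j=q'(x-j)$. Since $|(\log q')'|\le\alpha$,
$$\sum_j\omega_j\ge e^{-\alpha}\big(q(x)-q(x-2L)\big)\ge1-3\varepsilon,$$
and $\omega_j\le q'(z)e^{\alpha|z-x+j|}$ for every $z$. By (22) and Lemma 3.4,
$$\sum_j\omega_jH_j\le\frac{1+C\varepsilon}\ell\,\mathbf Q_\lambda[q'(Z)]\le\frac{1+C\sqrt\varepsilon}{\sqrt{2\pi}\,y}.$$
Hence, for an absolute constant $C_1\ge1$,
$$\mathbf P(Z\ge x)\le\frac{1+C\sqrt\varepsilon+C\varepsilon^{-C_1}y^{-1/3}}{\sqrt{2\pi}\,y}\,B(x,v).$$
For $y\ge y_0=20^{6C_1}$ we may take $\varepsilon=y^{-1/(6C_1)}$. In view of (1), this proves the theorem with $c=1/(12C_1)$. For $y<y_0$, use $\mathbf P(Z\ge x)\le B(x,v)\mathbf Q_\lambda[1]\le B(x,v)$ and enlarge $C$. $\square$

## 5 Proof of Theorem 2.2

The bound $\mathbf P(Z\ge x)\le B(x,v)$ was just noted, so assume $y\ge1$. Then $\lambda^2k\ge1$. With $u=\lambda(z-x)+2$, define
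$$f(z)=g(z)=e^u\quad(u\le0),\qquad f(z)=(1+u/2)^2,\quad g(z)=1+u\quad(u\ge0).$$
Both functions are convex and increasing. They satisfy
$$g\le f\le e^u,\qquad f'\le\lambda f,\qquad g'\le\lambda g,\qquad f'^2=\lambda fg'.$$
For $d\le1$, the Cauchy–Schwarz inequality gives
$$f[a,a+d]^2\le\lambda\int_0^1f(a+td)\,dt\cdot g[a,a+d]\le rf(a)\,g[a,a+d].$$
Also $g[a,a+d]\le rg(a)$, which is equivalent to $g[a,a+d]\le\gamma_\lambda(g(a)+\beta g[a,a+d])$. So (14) holds with $\mu=\lambda$.

Since $f-g=(u^+)^2/4\ge\mathbf 1_{\{z\ge x\}}$, inequalities (15) and (11) give
$$x\,\mathbf P(Z\ge x)\le2\mathbf E[f(Z)(x-Z)^+]\le2e^2B(x,v)\,\mathbf Q_\lambda[(x-Z)^+]\le2e^{3/2}\sqrt k\,B(x,v).$$
It remains to note that $2e^{3/2}<9$. $\square$

## 6 Proof of Theorem 2.3

In this section $Z$ is no longer centered. Put $a=\sigma/\sqrt v\in(0,1]$. By (3), $\sigma^2=a^2v$ and $m=(1-a)v$. The first lemma adapts the variance argument of Rio [18] and Bousquet [6].

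**Lemma 6.1.** *Every $Z\in\mathcal Z(\sigma,m)$ satisfies condition (A), with $v$ given by (3) and $\beta=2/(2-a)$.*

***Proof.*** Suprema over finite subsets of $\mathcal T$ increase to $Z$ and converge in $L^2$. Condition (A) passes to such limits, so we may assume that $\mathcal T$ is finite.

Fix a sample point and an index $\tau$ attaining the supremum there. Put $d_i=\xi_{i,\tau}-D_i$, evaluated at this point, and let $\sigma_{i,\tau}^2$ be the variance of $\xi_{i,\tau}$ for this fixed $\tau$.

Now resample $X_i$, keeping $\tau$ and the other coordinates fixed. Denote the new values by $Z'$, $D_i'$ and $\xi'$. Since $Z'\ge Z-\xi_{i,\tau}+\xi'$,
$$D_i'-\xi'+d_i\ge0 .$$
Taking expectations gives $d_i\ge0$. Thus $D_i\le\xi_{i,\tau}\le1$. The sample point was arbitrary, so also $D_i'\le1$.

The expectation of $(1-D_i')(D_i'-\xi'+d_i)\ge0$ now yields
$$V_i\le d_i+\mathbf E_i[D_i'\xi']\le d_i+\frac a2V_i+\frac{\sigma_{i,\tau}^2}{2a}.$$
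Hence $V_i+\beta D_i\le\beta\xi_{i,\tau}+\beta\sigma_{i,\tau}^2/(2a)$. Summing over $i$,
$$\sum_i(V_i+\beta D_i)\le\beta(Z-\mathbf EZ)+\beta\Big(m+\frac{\sigma^2}{2a}\Big)=\beta(Z-\mathbf EZ)+v.\qquad\square$$

**Lemma 6.2.** *Let $v,x>0$. If $k=v+x$ is an integer, then*
$$\mathbf P(\Pi_v\ge k)\ge\Big(1-\frac2{y^2}\Big)\frac{B(x,v)}{\sqrt{2\pi}\,y}.$$

***Proof.*** We may assume $y^2>2$. With $\ell=x/k$,
$$\frac{\mathbf P(\Pi_v\ge k)}{\mathbf P(\Pi_v=k)}=\sum_{j\ge0}\prod_{i=1}^j\frac v{k+i}\ge\sum_{j\ge0}(1-\ell)^j\Big(1-\frac{j(j+1)}{2k}\Big)\ge\frac1\ell\Big(1-\frac1{y^2}\Big).$$
Stirling's formula gives $\mathbf P(\Pi_v=k)\ge e^{-1/(12k)}B(x,v)/\sqrt{2\pi k}$. The claim follows from $\ell\sqrt k=y$ and $k\ge y^2$. $\square$

***Proof of Theorem 2.3.*** The upper bound in (4) follows from Lemma 6.1 and Theorem 2.1.

For the lower bound, let $0<v'<v$ and let $M\ge n>v$ be integers. Let $X_i=(I_i,N_i)$ be i.i.d., where $I_i$ is Bernoulli with mean $v'/n$ and $N_i$ is independent of $I_i$ and uniform on $\{1,\dots,M\}$. For each $n$-element subset $\tau$ of $\{1,\dots,M\}$, put
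$$g_\tau(X_i)=I_i\big(a+(1-a)\mathbf 1_{\{N_i\in\tau\}}\big),\qquad\xi_{i,\tau}=g_\tau(X_i)-\mathbf Eg_\tau(X_i)\le1 .$$
All the $g_\tau$ have the same mean, and some $\tau$ contains $N_1,\dots,N_n$. Therefore
$$Z-\mathbf EZ=\sum_iI_i-v',\qquad\mathbf EZ\le(1-a)v'\le m,\qquad\sum_i\mathbf E\xi_{i,\tau}^2\le v'\Big(a^2+\frac nM\Big).$$
For large $M$ the last quantity is at most $\sigma^2$, so $Z\in\mathcal Z(\sigma,m)$. Thus $P^*(x;\sigma,m)\ge\mathbf P(\sum_iI_i\ge v+x)$. Letting $n\to\infty$ and then $v'\uparrow v$ proves (4).

If $v+x$ is an integer and $y\ge2$, then (5) follows from (4), Lemma 6.2 and (1).

Finally, let $y\to\infty$ and $x/v\to0$. Put $x'=\lceil v+x\rceil-v\in[x,x+1)$. Since $x\ge y^2\to\infty$, we have $x'/\sqrt{v+x'}\sim y$. Since $\frac{\partial}{\partial x}\log B(x,v)=-\log(1+x/v)$, we also have $B(x',v)\sim B(x,v)$. Lemma 6.2, applied at $x'$, shows that the two outer terms of (4) are asymptotically equal. $\square$

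***Proof of Corollary 2.1.*** Put $Y_i=Z-Z^{(i)}\in[0,1]$. Then $D_i=Y_i-\mathbf E_iY_i\le1$ and $V_i\le\mathbf E_iY_i$. Hence
$$\sum_i(V_i+D_i)\le\sum_iY_i\le Z.$$
This is condition (A) with $\beta=1$ and $v=\mathbf EZ$. Apply Theorem 2.1 with $x=k-v$, and then Lemma 6.2 and (1). $\square$
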